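# When the relaxation factor outperforms every matrix splitting for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxed-based matrix splitting (RMS) method for the absolute value equations (AVEs) $Ax-B|x|=b$ adds a relaxation factor $\tau$ to the Newton-based matrix splitting (NMS) method. We ask whether $\tau$ can achieve anything that another splitting could not. For nonsingular $A$, every contraction estimate for the RMS method in an inner product norm is matched by an NMS method. For local convergence the answer is different. For every $\theta<3/2$ there are symmetric $A$ with $\|A^{-1}\|<1$, and $B=I$, whose optimal worst-case local convergence factors satisfy $1-\rho_{\rm NMS}\le(1-\rho_{\rm RMS})^\theta$, the optimum being taken over all splittings. The gain is unbounded already in dimension three. We also prove a determinant bound for all RMS methods, whose exponent is sharp when $n=2\operatorname{rank}B-1$. Finally, we give an equation of order five with three solutions that a single RMS method attracts, for any prescribed $\tau\in(0,2)\setminus\{1\}$, but that no NMS method attracts simultaneously. This cannot happen for two solutions without zero components.

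**Keywords** Absolute value equations · Relaxed-based matrix splitting method · Newton-based matrix splitting method · Optimal splitting · Local convergence factor

**Mathematics Subject Classification** 65F10 · 65H10 · 90C33

## 1 Introduction

We consider the absolute value equations (AVEs)

$$Ax-B|x|=b, \tag{1}$$

where $A,B\in\mathbb R^{n\times n}$, $B\ne0$, $b\in\mathbb R^n$, and the absolute value is taken componentwise. The choice $B=I$ gives

$$Ax-|x|=b. \tag{2}$$

These systems go back to Rohn (2004) and Mangasarian and Meyer (2006). Their solvability and their relation to linear complementarity are surveyed by Hladík et al. (2024).

Many iterations for (1) and (2) come from a splitting $A=Q-R$. Examples are the Picard method (Rohn et al. 2014), the modified Newton-type method (Wang et al. 2019) and the Newton-based matrix splitting (NMS) method (Zhou et al. 2021). Others relax an auxiliary variable $y\approx|x|$, as do the SOR-like method (Ke and Ma 2017) and the fixed point iteration (Ke 2020). Song and Song (2023) combined the two ideas in the relaxed-based matrix splitting (RMS) method. It has a relaxation factor $\tau$ and reduces to the NMS method at $\tau=1$. They argue that this factor makes the method more effective, and their experiments support this for particular splittings.

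Later work has generalized the method (Li et al. 2023) and optimized the parameters of special cases. For the SOR-like method see Chen et al. (2024), and the earlier spectral analysis of Guo et al. (2019). Liu et al. (2024) showed that the usual error bounds for the SOR-like method and the fixed point iteration are smallest when there is no relaxation at all.

However, the NMS method already has $n^2$ free parameters, the entries of $Q$. An improvement obtained by tuning $\tau$ might therefore be available from another splitting. This leads to our question: *can the relaxation factor always be absorbed into the splitting?* To our knowledge, the two methods have not been compared when both may use an arbitrary splitting. We prove the following.

- For nonsingular $A$, the factor can be absorbed whenever the RMS method contracts the error in an inner product norm (Theorem 5). This covers the convergence estimate of Song and Song.
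- For the worst-case local convergence factor it cannot. There are uniquely solvable AVEs on which the RMS method asymptotically needs $O(N)$ steps per digit, while every NMS method needs, for some $b$, at least a constant times $N^{(3p-2)/(2p-1)}$. Here $p\ge2$ is arbitrary and $n=2p-1$ (Theorem 8 and Corollary 9). On these problems the RMS rate is optimal up to a constant (Theorem 6).
- Among solutions without zero components, any two that are attracted by one RMS method are attracted by one NMS method. For three solutions this fails (Theorems 10 and 11).

The separations concern local convergence. We do not claim that the methods constructed for them converge from every starting point.

Some of the tools come from control theory. We view an iteration as a linear system in feedback with a nonlinearity, as in Lessard et al. (2016). Theorem 5 is an analogue, for individual AVEs, of a result of Zhang et al. (2021, Theorem 2): memory does not improve the worst-case rate that quadratic Lyapunov functions certify for time-varying monotone problems. The contrast between two and three systems is familiar from simultaneous stabilization (Blondel 1994). The widely separated scales in Theorem 11 follow an idea of Fisher and Fuller (1958).

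Section 2 collects notation and three known lemmas. Section 3 describes the methods and their convergence factors, and Sect. 4 contains the main results. Section 5 gives an explicit example, and Sect. 6 concludes.

## 2 Preliminaries

We write $\rho(\cdot)$ for the spectral radius and, unless another norm is specified, $\|\cdot\|$ for the 2-norm. The principal submatrix of $X$ with index set $S$ is $X_S$, and an empty determinant equals $1$.

Let $\mathcal D$ be the set of $n\times n$ diagonal matrices with diagonal entries $\pm1$, and put $J_D=A-BD$. The pair $(A,B)$ is *regular* if the numbers $\det J_D$, $D\in\mathcal D$, are all positive or all negative. This is equivalent to unique solvability of (1) for every $b$ (Hladík et al. 2024, Corollary 4). For a regular pair we define

$$\kappa=\frac{\max_{D\in\mathcal D}|\det J_D|}{\min_{D\in\mathcal D}|\det J_D|}.$$

A solution is *nondegenerate* if it has no zero component.

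**Lemma 1** (Young 1971, Lemma 6-2.1) *For real $a$ and $c$, both roots of $z^2+az+c$ lie in the open unit disc exactly when $|c|<1$ and $|a|<1+c$.*

**Lemma 2** (Sourour 1986) *Let $X\in\mathbb R^{n\times n}$ be nonsingular and not a multiple of $I$. If real numbers $\beta_i,\gamma_i$ satisfy $\prod_{i=1}^n\beta_i\gamma_i=\det X$, then $X=UV$ for real matrices $U$ and $V$ with eigenvalues $\beta_i$ and $\gamma_i$, respectively.*

**Lemma 3** (see Kailath 1980, Chap. 6) *Let $H(z)$ be a real rational matrix that is finite at infinity. Let $d$ be a real monic polynomial of degree $m$ whose product with every minor of $H$, of every order, is a polynomial. Then there are real matrices $E,M,F$, with $M$ of order $m$, such that*

$$H(z)=H(\infty)+E(zI-M)^{-1}F,\qquad \det(zI-M)=d(z).$$

Indeed, the characteristic polynomial of a minimal realization is the least common denominator of all minors. Any further factor of $d$ is supplied by an uncoupled diagonal block of $M$.

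## 3 Relaxed-based matrix splitting method

Let $A=Q-R$ with $Q$ nonsingular, and let $\tau>0$. The RMS method is

$$\begin{cases}x^{k+1}=Q^{-1}(Rx^k+By^k+b),\\ y^{k+1}=(1-\tau)y^k+\tau|x^{k+1}|.\end{cases} \tag{3}$$

For $\tau=1$ and $y^0=|x^0|$ it is the NMS method

$$x^{k+1}=x^k-Q^{-1}(Ax^k-B|x^k|-b). \tag{4}$$

Throughout, we write

$$\sigma=1-\tau,\qquad G=Q^{-1}R=I-Q^{-1}A,\qquad K=Q^{-1}B,\qquad \zeta=z-1.$$

Let $x^*$ be a nondegenerate solution and $D=\operatorname{diag}(\operatorname{sign}x^*)$. Near $(x^*,|x^*|)$ the iteration (3) is affine, and each step multiplies the error by

$$T_D=\begin{bmatrix}G&K\\ \tau DG&\sigma I+\tau DK\end{bmatrix}.$$

We say that the method *attracts* $x^*$ if $\rho(T_D)<1$. This is equivalent to local asymptotic stability, and $\rho(T_D)$ is then the local convergence factor. For $\tau=1$ we have $\rho(T_D)=\rho(I-Q^{-1}J_D)$.

For a regular pair, the solution is nondegenerate for almost every $b$, and each $D\in\mathcal D$ occurs for an open set of right-hand sides. We therefore call $\max_D\rho(T_D)$ the *worst-case local factor* of the method. Its optimal values are

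$$\rho_{\rm RMS}=\inf_{Q,\ \tau>0}\ \max_{D\in\mathcal D}\rho(T_D),\qquad \rho_{\rm NMS}=\inf_{Q}\ \max_{D\in\mathcal D}\rho(I-Q^{-1}J_D),$$

where $Q$ ranges over all nonsingular real matrices. A factor $r$ close to $1$ corresponds asymptotically to about $(\ln10)/(1-r)$ steps per digit.

**Lemma 4** *The polynomial $f_D(z)=\det(zI-T_D)$ satisfies*

$$f_D(z)=\det\big((z-\sigma)(zI-G)-\tau zKD\big) \tag{5}$$

*and*

$$f_D(z)=(z-\sigma)^n\det\Big(\zeta I+Q^{-1}\Big(J_D+\frac{\sigma\zeta}{z-\sigma}BD\Big)\Big). \tag{6}$$

*In particular:*

(i) $f_D(1)=\tau^n\det(Q^{-1}J_D)$;

(ii) *$f_D(0)$ does not depend on $D$;*

(iii) *the mean of $f_D$ over $\mathcal D$ is $(z-\sigma)^n\det(zI-G)$.*

*Proof* In $zI-T_D$, subtract $\tau D$ times the first block row from the second. The second row becomes $[-\tau zD,\ (z-\sigma)I]$, which gives (5). Formula (6) follows from $\tau z=(z-\sigma)-\sigma\zeta$. Parts (i) and (ii) are immediate. Part (iii) holds because (5) is affine in each diagonal entry of $D$. □

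## 4 Convergence analysis

We begin with a situation in which relaxation is redundant.

**Theorem 5** *Let $A$ be nonsingular and let $x^*$ solve (1). Suppose that, for some $q<1$ and some inner product norm on $\mathbb R^{2n}$, the RMS method satisfies*

$$\|(x^{k+1}-x^*,\,y^{k+1}-|x^*|)\|\le q\,\|(x^k-x^*,\,y^k-|x^*|)\|$$

*for all $(x^k,y^k)$. Then there are a splitting matrix $\tilde Q$ and an inner product norm $\|\cdot\|_*$ on $\mathbb R^n$ such that the corresponding NMS method satisfies*

$$\|x^{k+1}-x^*\|_*\le q\,\|x^k-x^*\|_*\qquad(k\ge1)$$

*for every $x^0$. Both can be chosen to depend only on $A$, $B$, $\tau$ and the given norm.*

*Proof* Let $C=A^{-1}B$, let $\mathcal V$ be its range, and put

$$g(e)=|x^*+e|-|x^*|,\qquad h(e)=e-Cg(e).$$

In the variables $e=x-x^*$ and $s=C(y-|x^*|)\in\mathcal V$, one step of (3) reads

$$e^+=Ge+Q^{-1}As,\qquad s^+=\sigma s+\tau Cg(e^+).$$

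Give $\mathbb R^n\times\mathcal V$ the quotient norm, that is, the least norm of an error vector with the given $(e,s)$. It comes from an inner product, and the step reduces it by the factor $q$. For $v\in\mathcal V$ the step maps

$$(v,v)\longmapsto(v,v)-(0,\tau h(v)),\qquad h(v)\in\mathcal V.$$

Let $\Pi$ be the orthogonal projection onto $\{(v,v):v\in\mathcal V\}$. Define a linear map $L$ on $\mathcal V$ by $\Pi(0,\tau v)=(Lv,Lv)$, and put $\|v\|_*=\|(v,v)\|$. Applying $\Pi$ gives

$$\|v-Lh(v)\|_*\le q\|v\|_*\qquad(v\in\mathcal V). \tag{7}$$

The map $L$ is invertible, since a nonzero $v$ orthogonal to its range would violate (7).

Extend $L$ by the identity on a complement of $\mathcal V$, extend the inner product to $\mathbb R^n$, and take $\tilde Q=AL^{-1}$. The error of (4) then obeys $e^+=e-Lh(e)$. This vector belongs to $\mathcal V$ for every $e$, so (7) applies from the second step on. □

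Song and Song (2023, Lemma 3) bound the pair of error norms by a nonnegative $2\times2$ matrix with spectral radius below one. For any $q$ larger than that radius, Perron–Frobenius theory gives a positive diagonal similarity that makes the 2-norm of this matrix at most $q$. Hence Theorem 5 applies to their estimate when $A$ is nonsingular. An analysis of that kind cannot show an advantage over the best NMS method.

We turn to local factors, and first bound what each method can attain.

**Theorem 6** *Let $(A,B)$ be regular and $p=\operatorname{rank}B$.*

(i) *We have*

$$\rho_{\rm NMS}\ge\frac{\kappa^{1/n}-1}{\kappa^{1/n}+1},\qquad\text{and hence}\qquad 1-\rho_{\rm NMS}\le2\kappa^{-1/n}.$$

(ii) *There is a constant $c_n$, depending only on $n$, such that every RMS method with worst-case local factor $r<1$ satisfies*

$$\kappa\le c_n(1-r)^{-(n+p-1)}.$$

*Proof* (i) If an NMS method has factor $r<1$, then $(1-r)^n\le\det(Q^{-1}J_D)\le(1+r)^n$ for every $D$. Thus $\kappa\le((1+r)/(1-r))^n$.

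(ii) Put $m=n+p$. Since $K$ has rank $p$, (5) shows that $g_D=f_D/(z-\sigma)^{n-p}$ is a monic polynomial of degree $m$. Its roots have modulus at most $r$, and $\kappa=\max g_D(1)/\min g_D(1)$ by Lemma 4(i). The mean of the $g_D$ is

$$\bar g(z)=(z-\sigma)^p\det(zI-G).$$

All the $g_D$ are positive on $(r,\infty)$ and have sign $(-1)^m$ on $(-\infty,-r)$. Since $\bar g(\sigma)=0$, we get $|\sigma|\le r$.

The coefficients of $\bar g$ are bounded in terms of $n$. Hence so are its roots, and so are the numbers $\det(\pm I-G)$. There is no cancellation in the mean at $z=\pm1$. Therefore, for some $c\ge1$ depending only on $n$,

$$g_D(1)\le c(1-\sigma),\qquad |g_D(-1)|\le c(1+\sigma)\qquad(D\in\mathcal D). \tag{8}$$

The value $g_D(0)$ does not depend on $D$, and it is zero if $\sigma=0$. If it is nonzero, then $\bar g(\sigma)=0$ forces some $g_D$ to have a root between $0$ and $\sigma$. In either case $|g_D(0)|\le|\sigma|$ for all $D$. So every $g_D$ has a root of modulus at most $|\sigma|^{1/m}\le1-(1-|\sigma|)/m$, and

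$$g_D(1)\ge(1-r)^{m-1}\,\frac{1-|\sigma|}{m}. \tag{9}$$

If $\sigma\ge0$, or if $\sigma<0$ and $1+\sigma\ge1/c$, then (8) and (9) give $\kappa\le2c^2m(1-r)^{-(m-1)}$.

In the remaining case $|g_D(-1)|<1$. Each $g_D$ then has a root $z$ with $|1+z|<1$, and hence with $|1-z|>1$. Thus $g_D(1)\ge(1-r)^{m-1}$ and $\kappa\le2c(1-r)^{-(m-1)}$. □

The exponents $n$ and $n+p-1$ agree when $p=1$. If only one absolute value occurs, this limits the gain to a constant.

**Corollary 7** *Let $(A,B)$ be regular, and let $B$ have exactly one nonzero column. Then*

$$\rho_{\rm NMS}=\frac{\kappa^{1/n}-1}{\kappa^{1/n}+1},\qquad 1-\rho_{\rm RMS}\le c_n^{1/n}(1-\rho_{\rm NMS}).$$

*Proof* There are only two matrices $J_D$. Label them $J_1,J_2$ so that $X=J_1^{-1}J_2$ has determinant $\kappa$, and let $r$ be the stated value of $\rho_{\rm NMS}$.

For $n\ge2$ the matrix $X$ is not scalar, because $X-I$ has rank one. By Lemma 2, $X=UV$, where all eigenvalues of $U$ equal $(1-r)^{-1}$ and all those of $V$ equal $1+r$. For $n=1$ this factorization is trivial. With $Q=J_1U$ we have $Q^{-1}J_1=U^{-1}$ and $Q^{-1}J_2=V$, so the factor $r$ is attained.

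The inequality follows from Theorem 6(ii) and $1-r\ge\kappa^{-1/n}$. □

Our main result shows that for $p\ge2$ the larger exponent does occur.

**Theorem 8** *Let $p\ge2$ and $n=2p-1$. There is $c>0$ with the following property. For every $r<1$ sufficiently close to $1$, there is a symmetric $B\in\mathbb R^{n\times n}$ of rank $p$ with $\|B\|<1$ such that, for $A=I$:*

(i) *some RMS method with $0<\tau<1$ has worst-case local factor $r$;*

(ii) $\kappa\ge c(1-r)^{-(n+p-1)}$.

*Consequently,*

$$1-\rho_{\rm NMS}\le2c^{-1/n}(1-r)^{(3p-2)/(2p-1)},$$

*and $1-\rho_{\rm RMS}$ is of exact order $1-r$.*

*Proof* Put $m=3p-2=n+p-1$. We construct a rational matrix whose principal minors will give all the polynomials $f_D$, and then obtain $B$ and $Q$ from it.

*Step 1: the rational matrix.* Fix a diagonal matrix $\Lambda$ of order $p-1$ with distinct diagonal entries in $(-1,1)$. Fix $u\in\mathbb R^{p-1}$ with no zero component and $\|u\|<1$. For $0<t<1/2$ put $s=1-t$ and

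$$w=\frac{\sqrt{2t}}{s}\,u,\qquad W_1(z)=2z^2I+(\Lambda-2I)z+\frac{2I-uu^\top}{s}.$$

Define the symmetric $p\times p$ matrices

$$W(z)=\begin{bmatrix}\zeta^{-3}W_1(z)&\zeta^{-2}w\\ \zeta^{-2}w^\top&2\zeta^{-1}\end{bmatrix},\qquad Z(z)=-I+(z-s)W(z).$$

Direct substitution gives

$$Z(\infty)=I,\qquad Z(0)=I-\hat u\hat u^\top,\qquad \hat u=\begin{bmatrix}u\\ \sqrt{2t}\end{bmatrix},\quad \|\hat u\|^2<2. \tag{10}$$

With $\Delta_1=\operatorname{diag}(\zeta^3I,\zeta^2)$ and $\Delta_2=\operatorname{diag}(I,\zeta^{-1})$, the matrix $\Delta_1W\Delta_2$ is polynomial, and so is

$$\hat Z=\Delta_1Z\Delta_2=\begin{bmatrix}-\zeta^3I+(z-s)W_1&(z-s)w\\ (z-s)w^\top&\zeta+2t\end{bmatrix}.$$

For $S\subseteq\{1,\dots,p\}$ let $S'=S\setminus\{p\}$ and $m_S=2|S'|+|S|$. Then

$$v_S(z)=\det\hat Z_S(z)=\zeta^{m_S}\det Z_S(z)$$

is a polynomial, and by (10) it is monic of degree $m_S$. For the full index set we write $v$; its degree is $m$.

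*Step 2: for small $t$, all roots of every $v_S$ lie in the open unit disc.* At $t=0$ we have $\hat Z=\zeta\operatorname{diag}(N(z),1)$, where

$$N(z)=z^2I+z\Lambda+I-uu^\top.$$

Suppose that $N_{S'}(z)\xi=0$ for a complex unit vector $\xi$, and restrict $u$ and $\Lambda$ to $S'$. If $u^\top\xi=0$, then $(z^2+1)\xi+z\Lambda\xi=0$. This forces $z\ne0$ and makes $\xi$ an eigenvector of $\Lambda$. So $\xi$ is a multiple of a coordinate vector, which contradicts $u^\top\xi=0$. Therefore $u^\top\xi\neq0$, and

$$z^2+(\xi^*\Lambda\xi)z+1-|u^\top\xi|^2=0$$

has constant term in $(0,1)$ and linear coefficient in $(-1,1)$. Lemma 1 gives $|z|<1$.

Thus $2|S'|$ roots of $v_S$ converge to points of the open disc as $t\to0$, and $\det N_{S'}(1)\ne0$. The other $|S|$ roots tend to $1$. To locate them, put $z=1+t\eta$. Locally uniformly in $\eta$,

$$t^{-1}\hat Z(1+t\eta)\longrightarrow\operatorname{diag}\big((\eta+1)N(1),\ \eta+2\big).$$

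By Hurwitz's theorem, each of these $|S|$ roots is $1-t+o(t)$ or $1-2t+o(t)$. This proves the claim. From now on such a $t$ is fixed.

*Step 3: a realization of order $n$.* Put

$$H=(Z+I)^{-1}(Z-I),\qquad \hat H(z)=\frac{z-s}{z}H(z),\qquad \chi(z)=2^{-p}\zeta^m\det W(z).$$

Then $\chi$ is a polynomial and

$$\det(Z+I)=2^p(z-s)^p\zeta^{-m}\chi(z). \tag{11}$$

By (10), $\chi$ is monic of degree $m-p=n-1$, and $\chi(0)\ne0$.

A minor of $W$ of order less than $p$ has a pole of order at most $3(p-1)$ at $z=1$, and no other finite pole. So $\zeta^m$ times any minor of $W$ is a polynomial. Jacobi's formula for the minors of an inverse shows that $\chi$ times any minor of $W^{-1}$ is a polynomial. The same then holds for

$$(z-s)H=(z-s)I-2W^{-1}.$$

By (10), $H$ is analytic at $0$ and $H(0)$ has rank one. Hence every minor of $H$ of order $j$ vanishes at $0$ to order at least $j-1$. It follows that $z\chi(z)$ times any minor of $\hat H$ is a polynomial. Since $\hat H(\infty)=0$, Lemma 3 gives

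$$\hat H(z)=E(zI-M)^{-1}F,\qquad \det(zI-M)=z\chi(z), \tag{12}$$

with $M$ of order $n$.

Moreover, $\det\hat H$ is not identically zero. Indeed, the polynomial matrix $\Delta_1(Z-I)\Delta_2$ takes the value $\hat Z(1)$ at $z=1$, and $v(1)\ne0$.

*Step 4: the equation and the method.* For $r<1$ close enough to $1$, both $I-rM$ and $\hat H(1/r)$ are nonsingular. We have

$$E(I-rM)^{-1}F=r^{-1}\hat H(1/r),$$

so the range of $(I-rM)^{-1}F$ is a complement of $\ker E$. After a change of basis in (12), we may assume that $E=[I_p\ \ 0]$ and that the last $n-p$ rows of $(I-rM)^{-1}F$ vanish. Define

$$\tau=1-rs,\qquad A=I,\qquad Q=(I-rM)^{-1},\qquad B=\frac r\tau\,QFE=\begin{bmatrix}H(1/r)&0\\0&0\end{bmatrix}.$$

By Step 2, all principal minors of the symmetric matrix $Z(1/r)$ are positive, so it is positive definite. Hence $B$ is symmetric of rank $p$ and $\|B\|<1$. In particular, $(A,B)$ is regular.

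Now $\sigma=rs$, $G=rM$ and $K=(r/\tau)FE$. Let $D'$ be the leading $p\times p$ block of $D\in\mathcal D$, and let $S$ index its negative diagonal entries. From (5) and (12),

$$r^{-2n}f_D(rz)=\det\big((z-s)(zI-M)-zFED\big)=(z-s)^n\,z\chi(z)\det(I-HD').$$

Since $I-HD'=(Z+I)^{-1}\big(Z(I-D')+I+D'\big)$, the last determinant equals $2^p\det Z_S/\det(Z+I)$. Using (11), we obtain

$$r^{-2n}f_D(rz)=z\,(z-s)^{p-1}(z-1)^{m-m_S}\,v_S(z). \tag{13}$$

Thus $\rho(T_D)\le r$ for every $D$, with equality for $D=I$. This proves (i).

Let $z_1,\dots,z_m$ be the roots of $v$. They do not depend on $r$. By Lemma 4(i) and (13),

$$\kappa\ge\frac{f_{-I}(1)}{f_I(1)}=\frac{\prod_{i=1}^m(1-rz_i)}{(1-r)^m}\ge\frac{(1-\max_i|z_i|)^m}{(1-r)^m}.$$

This proves (ii). The last two assertions follow from (i), (ii) and Theorem 6. □

The separation persists for the standard equation (2), under its most common solvability condition.

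**Corollary 9** *For every $\theta\in(1,3/2)$ there are an integer $n$ and a sequence of symmetric $n\times n$ matrices $A$ with $\|A^{-1}\|<1$ such that, for the AVEs (2),*

$$1-\rho_{\rm NMS}\le(1-\rho_{\rm RMS})^\theta\qquad\text{and}\qquad\frac{1-\rho_{\rm RMS}}{1-\rho_{\rm NMS}}\to\infty.$$

*For $\theta<4/3$ one may take $n=3$.*

*Proof* Choose $p$ with $\theta_p=(3p-2)/(2p-1)>\theta$, and take $B$, $Q$, $\tau$ from Theorem 8. For sufficiently small $\varepsilon>0$, the matrix $B_\varepsilon=B+\varepsilon I$ is nonsingular and has norm below one. By continuity, we may also require that the same $Q$ and $\tau$ have factor at most $(1+r)/2$, and that $\kappa$ retains at least half its value.

Multiplying the equation and the splitting by $A=B_\varepsilon^{-1}$ gives the form (2), and changes neither $T_D$ nor $\kappa$. Hence $1-\rho_{\rm RMS}\ge(1-r)/2$, while $1-\rho_{\rm NMS}=O((1-r)^{\theta_p})$ by Theorem 6(i). Also $\rho_{\rm NMS}<1$, as the Picard method shows. Let $r\to1$. □

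Song and Song assume only that (1) is solvable, so we next allow several solutions. The question is then which of them a single iteration can attract.

**Theorem 10** *If an RMS method attracts two nondegenerate solutions of (1), then some NMS method attracts both.*

*Proof* Let $J_1,J_2$ be the corresponding matrices $J_D$. Since $f_D(1)>0$ for both, Lemma 4(i) shows that $X=J_1^{-1}J_2$ is defined and has positive determinant.

Put $\Gamma=Q+(\sigma/\tau)A$. Logarithmic differentiation of (6), with $BD=A-J_D$, gives

$$\frac{f_D'(1)}{f_D(1)}=n+\operatorname{tr}(J_D^{-1}\Gamma).$$

The left side is the sum of $1/(1-z)$ over the $2n$ roots of $f_D$. Each term has real part greater than $1/2$, because $|z|<1$. Hence $\operatorname{tr}(J_i^{-1}\Gamma)>0$ for $i=1,2$, and $X$ cannot be a negative multiple of $I$.

It follows that $X=UV$, where $U$ and $V$ have only positive eigenvalues. This is trivial if $X$ is scalar, and follows from Lemma 2 otherwise. Take $\tilde Q=\lambda J_1U$ with $\lambda>0$ large. Then $\tilde Q^{-1}J_1=U^{-1}/\lambda$ and $\tilde Q^{-1}J_2=V/\lambda$ have all their eigenvalues in $(0,1)$. □

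**Theorem 11** *Consider the equation $x-3|x|=-(1,1,1,1,1)^\top$ and its solutions*

$$x^{(1)}=\big(-\tfrac14,\tfrac12,\tfrac12,\tfrac12,\tfrac12\big)^\top,\quad x^{(2)}=\big(\tfrac12,-\tfrac14,\tfrac12,\tfrac12,\tfrac12\big)^\top,\quad x^{(3)}=\big(\tfrac12,\tfrac12,-\tfrac14,-\tfrac14,-\tfrac14\big)^\top.$$

*For $0<\tau<2$, there is a splitting with which the RMS method attracts all three if and only if $\tau\ne1$.*

*Proof* The matrix $J_D$ belonging to $x^{(j)}$ is

$$J_j=\operatorname{diag}(a_1,a_2,a_3I_3),\qquad a_j=4,\quad a_i=-2\ \ (i\ne j).$$

Thus $J_1+J_2+J_3=0$. For $\tau=1$, attraction of $x^{(j)}$ implies $\operatorname{tr}(Q^{-1}J_j)>0$. This cannot hold for all three $j$.

Now let $0<|\sigma|<1$. For a matrix $P=Q^{-1}$ to be chosen, put

$$\Phi(y_1,y_2,y_3)=\det\big(I+P\operatorname{diag}(y_1,y_2,y_3I_3)\big).$$

Since $BD=I-J_j$, formula (6) becomes

$$f_D(z)=\zeta^5(\zeta+\tau)^5\,\Phi(y_1,y_2,y_3),\qquad y_i=\frac{a_i}{\zeta}+\frac{\sigma(1-a_i)}{\zeta+\tau}. \tag{14}$$

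For each of the three solutions,

$$y_1+y_2+y_3-\frac{3\sigma}{\tau}=-\frac{3\sigma\zeta}{\tau(\zeta+\tau)}. \tag{15}$$

This expression has a simple zero at $\zeta=0$, whereas for $\tau=1$ it would vanish identically.

*Step 1: the choice of $\Phi$.* For small $\varepsilon>0$ we prescribe $\Phi=1+\sum_{k=1}^5\varepsilon^{k^2}\Psi_k$, where

$$\Psi_1=-\sigma y_3^2\Big(y_1+y_2+y_3-\frac{3\sigma}\tau\Big),\qquad \Psi_2=y_3^2,\qquad \Psi_3=y_1y_2y_3,$$

$$\Psi_4=-y_3^2(y_1y_2+y_1y_3+y_2y_3),\qquad \Psi_5=y_1y_2y_3^3.$$

After the substitution in (14), we have $\Psi_k=\zeta^{-k}\psi_k(\zeta)$ with $\psi_k$ analytic at $0$. For $k=1$ this uses (15). The values $\psi_1(0),\dots,\psi_5(0)$ are

$$3\sigma^2a_3^2/\tau^2,\qquad a_3^2,\qquad 16,\qquad 12a_3^2,\qquad 16a_3^2.$$

They are positive for all three solutions. With $\psi_0=1$,

$$\zeta^5\Phi=\sum_{k=0}^5\varepsilon^{k^2}\psi_k(\zeta)\,\zeta^{5-k}.$$

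Fix $\ell\in\{1,\dots,5\}$ and put $\zeta=\varepsilon^{2\ell-1}\eta$. The exponent of $\varepsilon$ in the $k$th term is $(k-\ell)(k-\ell+1)$ plus a number independent of $k$. After division by the lowest power of $\varepsilon$, the sum therefore converges locally uniformly to

$$\eta^{5-\ell}\big(\psi_{\ell-1}(0)\eta+\psi_\ell(0)\big).$$

By Hurwitz's theorem, (14) has a root

$$z=1-\frac{\psi_\ell(0)}{\psi_{\ell-1}(0)}\,\varepsilon^{2\ell-1}(1+o(1)).$$

This gives five distinct roots in the open unit disc. The other five tend to $\sigma$, because the polynomial (14) tends to $\zeta^5(z-\sigma)^5$. So for small $\varepsilon$ all ten roots lie in the open disc, for each of the three solutions.

*Step 2: this $\Phi$ comes from a nonsingular real $P$.* Write $y=y_3$ and

$$\Phi=\alpha(y)\,y_1y_2+\beta(y)(y_1+y_2)+\gamma(y).$$

The polynomials $\alpha,\beta,\gamma$ have degree at most three, with $\alpha(0)=\beta(0)=0$ and $\gamma(0)=1$. The polynomial $\beta^2-\alpha\gamma$ has degree at most six and the real root $0$. It can therefore be written as $\beta_1\beta_2$, with real factors of degree at most three. Put

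$$\Theta(y)=\frac1{\gamma(y)}\begin{bmatrix}\beta(y)&\beta_1(y)\\ \beta_2(y)&\beta(y)\end{bmatrix},\qquad\text{so that}\qquad\det\Theta=\frac\alpha\gamma.$$

Apply Lemma 3 to $\Theta(-1/z)$ with the monic cubic $z^3\gamma(-1/z)$. It gives real $E,M,F$, with $M$ of order three, such that

$$\Theta(y)=\Theta(0)-yE(I+yM)^{-1}F,\qquad\det(I+yM)=\gamma(y).$$

Take

$$P=\begin{bmatrix}\Theta(0)&E\\F&M\end{bmatrix}.$$

A Schur complement yields

$$\det\big(I+P\operatorname{diag}(y_1,y_2,yI_3)\big)=\gamma(y)\det\big(I+\Theta(y)\operatorname{diag}(y_1,y_2)\big)=\Phi.$$

Comparing the coefficients of $y_1y_2y^3$ gives $\det P=\varepsilon^{25}\ne0$. Hence $Q=P^{-1}$ is the required splitting matrix. □

## 5 An explicit example

The following instance of Theorem 8 can be checked in rational arithmetic. It corresponds to $p=2$, $t=1/4$, $\Lambda=0$ and $u=1/\sqrt2$. We omit the normalization to $A=I$.

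**Example 1** Let $0<r<1$ and $\tau=1-3r/4$. Consider the AVEs (1) with

$$A=I-r\begin{bmatrix}0&0&1\\ -\frac13&\frac13&\frac14\\ -\frac89&\frac89&\frac23\end{bmatrix},\qquad B=\frac r\tau\begin{bmatrix}\frac54&\frac13&0\\ \frac13&\frac14&0\\ -\frac19&-\frac13&0\end{bmatrix},$$

and apply the RMS method with $Q=I$ and this $\tau$. For $D=\operatorname{diag}(d_1,d_2,d_3)$, formula (5) gives

$$r^{-6}f_D(rz)=z\,\big(z-\tfrac34\big)\,\varphi(z),$$

with $\varphi$ as in Table 1.

**Table 1** The polynomials of Example 1

| $(d_1,d_2)$ | $\varphi(z)$ |
|---|---|
| $(1,1)$ | $(z-1)^4$ |
| $(1,-1)$ | $(z-1)^3\,(z-\frac12)$ |
| $(-1,1)$ | $(z-1)\,(z^3-\frac12z^2+\frac12z-\frac12)$ |
| $(-1,-1)$ | $z\,(z^3-z^2+\frac{11}{36}z-\frac1{12})$ |

Both cubics have all their roots in the open unit disc. Indeed, each is of the form $z^3+c_2z^2+c_1z+c_0$ and satisfies the Schur–Cohn conditions $|c_0+c_2|<1+c_1$ and $|c_1-c_0c_2|<1-c_0^2$.

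Thus the worst-case local factor is exactly $r$, and $(A,B)$ is regular by Lemma 4(i). The first and last rows of the table give

$$\kappa\ge\frac{1-r+\frac{11}{36}r^2-\frac1{12}r^3}{(1-r)^4}\ge\frac{2}{9(1-r)^4}.$$

By Theorem 6(i),

$$1-\rho_{\rm NMS}\le3.31\,(1-r)^{4/3}.$$

For $1-r=10^{-3}$, $10^{-6}$ and $10^{-9}$, the ratio $(1-r)/(1-\rho_{\rm NMS})$ therefore exceeds $3$, $30$ and $300$, respectively. These are lower bounds on the gain over every unrelaxed splitting.

## 6 Conclusions

We have compared the RMS and NMS methods when each may use any splitting. Relaxation does not improve contraction estimates in inner product norms when $A$ is nonsingular, and it does not help to attract two nondegenerate solutions. For a regular pair with a single absolute value, it improves the worst-case local rate by at most a constant depending on the dimension.

In general, however, the relaxation factor cannot be absorbed into the splitting. It raises the exponent in the determinant bound from $n$ to $n+p-1$, and the larger exponent is attained for $n=2p-1$. This gives a polynomial gain in the local rate, even for symmetric $A$ with $\|A^{-1}\|<1$ and $B=I$. Relaxation can also make one iteration attract three solutions that no unrelaxed iteration attracts together.

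The splittings used here were designed to establish these separations, and we do not propose them for general use. It remains open whether an unbounded gain can be achieved by RMS methods that converge for all right-hand sides and all starting points. It is also open whether Corollary 9 holds for some $\theta\ge3/2$.
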